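\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}

\title{A Note on Black-Box Lower Bounds for the Isolating Cut Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The isolating cut lemma finds the minimum isolating sets of $r$ terminals, for a symmetric submodular function on $n$ elements, by submodular minimization on ground sets of total size $(n-r)\log_2 r+O(n)$. We show that for $4\le r\le n/2$ no black-box algorithm saves more than an additive $O(n)$, even if it is randomized, is adaptive, and reads exact function values at unit cost. The resulting reduction for finding a non-trivial minimizer makes $O(\log^3 n)$ calls on more than $n/2$ elements. We show that this number is optimal among reductions of the same form: two rounds, polynomially many calls, only minimizers observed, and error at most $1/n$.
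\end{abstract}

\section{Introduction}

Given a graph with $r$ terminals, the \emph{isolating cut lemma} of Li and Panigrahi \cite{LP20} (see also \cite{AKT21}) separates each terminal optimally from all the others at the price of $O(\log r)$ max-flows.\footnote{We write $\log$ for $\log_2$.} Mukhopadhyay and Nanongkai \cite{MN21} and Chekuri and Quanrud \cite{CQ21} carried the lemma over to a symmetric submodular function $f$ on $n$ elements, with an algorithm $\cA$ for submodular function minimization (SFM) in place of max-flow. The lemma then calls $\cA$ on ground sets of total size at most $(n-r)(\log r+2)$. It also yields a non-trivial minimizer of $f$, with high probability, from $O(\log^3 n)$ calls of linear size followed by $O(\log^2 n)$ groups of calls on disjoint ground sets. The three logarithms pay for guessing the size of the minimizer, for the lemma, and for amplification.

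This note gives matching lower bounds. The main one is that isolating sets need total size $(n-r)(\log r-4)$ when $4\le r\le n/2$. It allows randomization, unlimited adaptivity, and exact value queries at unit cost. The second shows that all three logarithms are needed by any reduction that, like the one in \cite{MN21}, makes polynomially many calls in two rounds, chooses them from minimizers alone, and errs with probability at most $1/n$.

The difficulty in the main bound comes from the function values. The output has about $n\log r$ bits, but a single value can carry many bits. For example, a disjoint union of $r$ stars is learned with $O(n)$ expected cut queries \cite{AEG22}. We construct hypergraphs on which an exact value is worth essentially one bit.

We know of no earlier lower bound on the overhead of the lemma when values are available. Chakrabarty, Graur, Jiang and Sidford \cite{CGJS22} prove an $\Omega(n\log n)$ bound on deterministic value queries for general SFM. They too hide information behind rapidly decreasing scales, but one call to $\cA$ solves their problem. For non-trivial minimization of symmetric functions, the published bounds on value queries are linear \cite{LLSZ21}. Fox and Woodruff \cite{FW26} prove a randomized $\Omega(n\log n)$ bound for algorithms that can only compare values and have no access to $\cA$.

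\paragraph{Organization.} Section~\ref{sec:iso} proves the bound for isolating sets. Section~\ref{sec:app} applies it to problems whose output is a single set. Section~\ref{sec:two}, which is independent of the other two, treats two-round reductions.

\paragraph{Notation.} The ground set is $V$, with $|V|=n$. A set $B$ \emph{splits} $Y$ if $Y$ meets both $B$ and $V\setminus B$. Hypergraphs have non-negative weights. Their cut functions, which give the total weight of the hyperedges split by $B$, are symmetric and submodular. For disjoint $S,T\subseteq V$, the \emph{call} $(S,T)$ returns the inclusion-wise minimal minimizer of $f$ over $S\subseteq B\subseteq V\setminus T$. Its \emph{size} is $|V\setminus(S\cup T)|$. Numbers of calls and queries are worst-case.

\section{Lower bound for minimum isolating sets}\label{sec:iso}

Fix a set $R\subseteq V$ of $r$ terminals. The \emph{minimum isolating set} of $v\in R$ is the inclusion-wise minimal minimizer of $f$ among the sets $B$ with $B\cap R=\{v\}$. We allow two kinds of queries. A \emph{value query} returns $f(B)$. A \emph{bit query} returns the answer to an arbitrary yes/no question about the instance.

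\begin{theorem}\label{thm:iso}
Let $4\le r\le n/2$. Suppose that a randomized algorithm finds all minimum isolating sets with probability at least $2/3$ whenever $f$ is a hypergraph cut function with integer values of $O(n^3)$ bits. Then its total number of value queries and bit queries is at least
\[
(n-r)(\log r-4).
\]
\end{theorem}

\begin{remark}
Running $\cA$ on $s$ elements returns a subset of them, so $s$ bit queries simulate it. This holds however the minimized function is built from $f$, so contractions, modular terms and sums of copies of $f$ do not help. The algorithm of \cite{MN21} makes $\lceil\log r\rceil$ calls of size $n-r$ and then calls of total size at most $n-r$. Its leading constant is therefore optimal.
\end{remark}

Write $U=V\setminus R=\{1,\dots,d\}$, so that $d=n-r\ge r$. Fix numbers $d_v\in\{\lfloor d/r\rfloor,\lceil d/r\rceil\}$, for $v\in R$, with sum $d$. Let $\cL$ be the set of \emph{labelings} $\ell:U\to R$ with $|\ell^{-1}(v)|=d_v$ for all $v$, and put $S_v=\{v\}\cup\ell^{-1}(v)$. The number $|\cL|$ is the largest of $\binom{d+r-1}{r-1}\le 2^{2d-1}$ multinomial coefficients that sum to $r^d$. Hence
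\begin{equation}\label{eq:count}
|\cL|\ge r^d/2^{2d-1}.
\end{equation}
The theorem rests on the following lemma.

\begin{lemma}[One-bit lemma]\label{lem:bit}
Let $\ell\in\cL$ be uniform. There are a positive integer $\lambda$ and a random function $f$ depending on $\ell$, with integer values of $O(n^3)$ bits, that have the following properties.
\begin{enumerate}
\item The function $f$ is the cut function of a hypergraph in which every pair of vertices is an edge of positive weight. It remains a hypergraph cut function if $f(S_v)$ and $f(V\setminus S_v)$ are lowered by $1/2$ for one terminal $v$.
\item We have $f(S_v)=f(V\setminus S_v)=\lambda$ for all $v\in R$. Every other set that splits $R$ has value at least $\lambda+1$.
\item Consider a task in which each possible output is correct for at most a fraction $p$ of the labelings. An algorithm that makes at most $q$ value and bit queries in total is correct with probability at most $2^{q+d+1}p$.
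\end{enumerate}
\end{lemma}

We first deduce the theorem and then construct $f$.

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
By Property~2, the minimum isolating sets are the sets $S_v$, and these determine $\ell$. Property~3 with $p=1/|\cL|$, together with \eqref{eq:count}, gives $2/3\le 2^{q+3d}r^{-d}$. So $q\ge d(\log r-3)-1\ge d(\log r-4)$.
\end{proof}

For a set $Y$ and $B\subseteq Y$, let $\kappa_Y(B)=2^{|Y|}+1-2^{|B|}-2^{|Y\setminus B|}$. This is the cut function of the hypergraph in which every subset of $Y$ has weight $1$. A large multiple of it absorbs any symmetric correction.

\begin{claim}\label{clm:absorb}
Let $g:2^Y\to\mathbb R$ be symmetric with $g(\emptyset)=0$, and let $K\ge 2^{|Y|}\max|g|$. Then $K\kappa_Y+g$ is the cut function of a hypergraph in which every subset of $Y$ has weight at least $K/2$.
\end{claim}

\begin{proof}
By M\"obius inversion, $-g(B)/2=\sum_{e\subseteq B}a_e$ for some coefficients with $a_\emptyset=0$ and $|a_e|\le K/2$. The sum of $a_e$ over the sets $e$ split by $B$ is $(-g(Y)+g(B)+g(Y\setminus B))/2=g(B)$. Give $e$ the weight $K+a_e$.
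\end{proof}

We use the parameters
\[
W=2^{n+1},\quad c=W^2,\quad \rho=2^{r^2+1},\quad \varepsilon=\frac1{d\,2^{r+1}},\quad
\sigma_u=c\Big(\frac{d\cdot d!\cdot\rho}{\varepsilon}\Big)^{u},\quad K=2^{r+1}d\rho\sigma_d .
\]
Fix a family $\cP$ that contains one set from each complementary pair of subsets of $R$, including $\emptyset$ and all singletons. Each element $u\in U$ will act at its own scale $\sigma_u$, with independent noise for each $P\in\cP$. The noise of $u$ will hide the contributions of all smaller elements. The construction has two steps.

\begin{description}
\item[Step 1.] For $u\in U$ and $Z\subseteq R$, put $H_u(Z)=0$ if $\ell(u)\notin Z$, and put $H_u(\{\ell(u)\})=c$. In all other cases draw $H_u(Z)$ independently and uniformly from the real interval
\[
\big[\,2^{r|Z|}\sigma_u,\ (2^{r|Z|}+1)\sigma_u\,\big].
\]
Give the hyperedge $Z\cup\{u\}$ the weight $w_u(Z)=\sum_{Z'\subseteq Z}(-1)^{|Z\setminus Z'|}H_u(Z')$, so that $H_u(Z)=\sum_{Z'\subseteq Z}w_u(Z')$. This weight is $0$ if $\ell(u)\notin Z$ and is $c$ if $Z=\{\ell(u)\}$. Otherwise it is at least
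\[
2^{r|Z|}\sigma_u-2^{|Z|-1}\cdot2\cdot2^{r(|Z|-1)}\sigma_u\ge0 .
\]
Let $h$ be the cut function of these hyperedges. Then $0\le h\le d\rho\sigma_d$.

\item[Step 2.] Put $\theta(\{v\})=cd_v-W\kappa_V(S_v)$ for $v\in R$, and $\theta(P)=0$ for the other sets $P\in\cP$. Since $|S_v|$ is fixed, $\theta$ does not depend on $\ell$. Let $\psi$ be the symmetric function on $2^R$ with $\psi(P)=\theta(P)-h(P)$ for $P\in\cP$. Then $\psi(\emptyset)=0$ and $|\psi|\le 2d\rho\sigma_d=K/2^r$. Define
\[
F(B)=K\kappa_R(B\cap R)+\psi(B\cap R)+h(B)+W\kappa_V(B),\qquad f=\lfloor F\rfloor,
\]
and let $\lambda=K(2^{r-1}-1)$. The values of $f$ have $O(n^3)$ bits.
\end{description}

Let $P\in\cP$ and $A\subseteq U$. Among the hyperedges of Step~1 that contain $u$, those not split by $P\cup A$ have total weight $H_u(P)$ if $u\in A$, and $H_u(R\setminus P)$ otherwise. Writing $y_u(P)=H_u(R\setminus P)-H_u(P)$, we obtain
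\begin{equation}\label{eq:linear}
F(P\cup A)=K\kappa_R(P)+\theta(P)+W\kappa_V(P\cup A)+\sum_{u\in A}y_u(P).
\end{equation}
Only the last sum depends on the instance.

\begin{proof}[Proof of Properties 1 and 2]
Let $f'$ be $f$ or one of its lowered versions. The function $f'-F$ is symmetric, vanishes at $\emptyset$, and has absolute value at most $2$. Claim~\ref{clm:absorb} therefore applies to $W\kappa_V+(f'-F)$. It also applies to $K\kappa_R+\psi$. Adding these two functions and $h$ gives $f'$, which proves Property~1.

We have $y_u(\{v\})=-c$ if $\ell(u)=v$, and $y_u(\{v\})\ge c$ otherwise. So \eqref{eq:linear} gives $F(S_v)=\lambda$, and every other $B$ with $B\cap R=\{v\}$ has $F(B)\ge\lambda+c-2^nW\ge\lambda+1$. Symmetry covers the sets with $r-1$ terminals. If $2\le|B\cap R|\le r-2$, then $\kappa_R(B\cap R)\ge2^{r-1}$, so $F(B)\ge\lambda+K-K/2^r\ge\lambda+1$.
\end{proof}

For Property~3, call a pair $(u,P)\in U\times\cP$ \emph{fixed} if $P=\{\ell(u)\}$, in which case $y_u(P)=-c$. Call it \emph{free} otherwise. Given $\ell$, the free coordinates $y_u(P)$ are independent. Each is uniform on an interval of length $\sigma_u$, and this interval is determined by $u$, $P$ and the single bit that says whether $\ell(u)\in P$. In all cases $|y_u(P)|\le\rho\sigma_u$.

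By symmetry and \eqref{eq:linear}, a value query can be answered from one inner product $\langle a,y(P)\rangle$ with $P\in\cP$ and $a\in\{0,1\}^U$. We compute these inner products by Gaussian elimination. For each $P$ we keep a list of $0/1$ \emph{rows} whose inner products with $y(P)$ are known, and a set $\Pi_P\subseteq U$ of \emph{pivots}. Both start empty. The rows restricted to the columns $\Pi_P$ always form a non-singular square matrix. A request $(P,a)$ is handled as follows.
\begin{enumerate}
\item[(a)] Let $a'$ be the unique vector in $a+\operatorname{span}(\text{rows})$ that vanishes on $\Pi_P$. If $a'=0$, answer from the known inner products and stop. Otherwise let $u$ be the largest index with $a'_u\ne0$.
\item[(b)] \emph{Test} whether $\ell(u)\in P$. The outcome tells us whether $(u,P)$ is fixed.
\item[(c)] If $(u,P)$ is fixed, add the unit row $e_u$ with inner product $-c$, add $u$ to $\Pi_P$, and return to (a).
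\item[(d)] If $(u,P)$ is free, \emph{read} the number $z=\langle a',y(P)\rangle/a'_u$. Compute $\langle a,y(P)\rangle$ from $z$ and the known inner products. Add the row $a$, add $u$ to $\Pi_P$, answer, and stop.
\end{enumerate}
Both $e_u$ and $a'$ vanish on the old pivots and are non-zero at $u$, so the matrix stays non-singular. Each pair $(u,P)$ is tested at most once. There are only $d$ fixed pairs, so the number of tests exceeds the number of value queries by at most $d$.

\begin{claim}\label{clm:close}
In step (d) we have $|z-y_u(P)|\le\varepsilon\sigma_u$.
\end{claim}

\begin{proof}
For $j\notin\Pi_P$, let $\Delta_j$ be the determinant of the matrix formed by the old rows and $a$ on the columns $\Pi_P\cup\{j\}$. Replacing $a$ by $a'$ leaves it unchanged, so $|a'_j/a'_u|=|\Delta_j/\Delta_u|$. These are determinants of $0/1$ matrices of order at most $d$, and $\Delta_u\neq0$. The ratio is therefore at most $d!$. Since $a'_j=0$ for $j>u$, we get $|z-y_u(P)|\le d!\,\rho\sum_{j<u}\sigma_j\le\varepsilon\sigma_u$.
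\end{proof}

\begin{proof}[Proof of Property 3]
By averaging, we may assume that the algorithm is deterministic. We may also assume that it stops within $q$ queries whatever answers it receives. For a binary string $\beta$, run the algorithm with its bit queries answered by the successive bits of $\beta$, and abort if they run out. Let $E_\beta$ be the event that this run uses exactly the bits of $\beta$ and has a correct output. The true answers form one such string, so the success probability is at most $\sum_\beta\Pr[E_\beta]$.

Fix $\ell$ and $\beta$. The vector $y$ of free coordinates is uniform in a box $\Omega$. Let $\Omega^+$ be obtained by extending the interval of each free pair $(u,P)$ by $\varepsilon\sigma_u$ at both ends. Then
\[
\operatorname{vol}(\Omega^+)/\operatorname{vol}(\Omega)\le(1+2\varepsilon)^{d2^{r-1}}\le e^{1/2}<2 .
\]
For $y'\in\Omega^+$, define the \emph{ideal run} by the same procedure, except that step (d) takes $z=y'_u(P)$.

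Define $\Phi(y)$ by replacing $y_u(P)$ with the number $z$ for every pair $(u,P)$ read in the real run on $y$. Claim~\ref{clm:close} gives $\Phi(y)\in\Omega^+$. By induction on the steps, the ideal run on $\Phi(y)$ coincides with the real run on $y$.

Partition $\Omega$ according to the sequence of queries and integer answers. There are finitely many parts, and each is described by linear inequalities. On each part, $\Phi$ is an affine map whose linear part is triangular with unit diagonal, so it preserves volume. Different parts have disjoint images, because the ideal run recovers the part from $\Phi(y)$. Consequently
\[
\Pr[E_\beta]\le2\Pr\nolimits_{\rm ideal}[E_\beta],
\]
where $y'$ is uniform in $\Omega^+$ on the right-hand side.

Now let $\ell$ be random again. Draw independent uniform numbers $\xi_u(P)\in[0,1]$, independently of $\ell$, and place each free coordinate $y'_u(P)$ at relative position $\xi_u(P)$ in its extended interval. Once $\xi$ is fixed, each number read in the ideal run is determined by the test just before it. The whole run is then determined by the answers to the bit queries and the outcomes of the tests. So the runs, over all $\ell$ and $\beta$, form a binary tree of depth at most $q+d$. Each leaf has one string $\beta$ and one output, and that output is correct for at most a fraction $p$ of the labelings. Hence $\sum_\beta\Pr_{\rm ideal}[E_\beta]\le2^{q+d}p$.
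\end{proof}

\begin{remark}
The hard hypergraphs have exponentially many hyperedges. Theorem~\ref{thm:iso} concerns oracle access and says nothing about explicitly given graphs.
\end{remark}

\section{Application: Steiner and non-trivial minimizers}\label{sec:app}

Applications of the isolating cut lemma often need only the cheapest isolating set. This output has just $n$ bits, but the logarithm remains. In this section the algorithm makes calls $(S,T)$, and a call of size $s$ \emph{costs} $s+1$.

\begin{theorem}\label{thm:steiner}
Let $128\le r\le n/2$. A randomized adaptive algorithm that solves either of the following problems with probability at least $2/3$ on all hypergraph cut functions satisfying the stated promise has cost $\Omega(n\log r)$.
\begin{enumerate}
\item Minimize $f$ over the sets that split a given set $R$ of $r$ terminals, under the promise that some minimizer contains exactly one terminal. Calls also return the minimum value, so a value query costs $1$.
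\item Find a non-trivial minimizer of $f$, under the promise that one has size $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$. Calls return no values, but any two values can be compared at cost $1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The isolating cut lemma solves the first problem at cost $O(n\log r)$, so that bound is tight. The lower bound also holds for computing a Gomory--Hu cut tree, since such a tree displays a minimum set that splits $R$.
\end{remark}

\begin{proof}
As in \cite{FW26}, we lower one of many tied minimizers. Take $f$ from Lemma~\ref{lem:bit}. For the second problem, also add each $S_v$ as a hyperedge of weight $\lambda+1$. A non-trivial set that splits none of these hyperedges must split $R$. So in both problems the optimal sets are the sets $S_v$ and their complements. Let $f^v$ be $f$ lowered by $1/2$ at $S_v$ and $V\setminus S_v$. It is a valid instance, and these two sets are its only solutions.

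Treat the output $B$ as a final call $(B,V\setminus B)$, which raises the cost from $C$ to $C+1$. Run the algorithm on $f$. A call \emph{exposes} $v$ if $S_v$ or its complement attains the minimum of that call. A comparison exposes $v$ if one of the two compared sets is $S_v$ or its complement. If $v$ is never exposed, then, since $f$ is integer-valued, the run on $f^v$ is identical and its output is wrong.

Apply this with $v=\ell(u)$ for a uniform $u\in U$. In expectation, at least $2/3$ of the elements of $U$ have an exposed label. With probability at least $1/3$, therefore, at least half of them do.

All pairs are edges of positive weight, so the submodular inequality is strict for incomparable sets. The minimizers of a call thus form a chain. A chain contains at most one set $S_v$ and at most one complement of such a set. For a call of size $s$, these two sets, or their absence, can be learned with $2s+2$ bit queries. The answer to the call takes $s$ bit queries and, in the first problem only, one value query. A comparison takes four bit queries: two for its outcome and two for what it exposes.

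So $4(C+1)$ queries produce, with probability at least $1/3$, the correct labels of $\lceil d/2\rceil$ elements. A fixed output of this kind agrees with at most $r^{d/2}$ labelings. Lemma~\ref{lem:bit} and \eqref{eq:count} give $1/3\le2^{4(C+1)+3d}r^{-d/2}$. Hence $C\ge\frac d8(\log r-6)-2$.
\end{proof}

\section{Hypergraph min-cut in two rounds}\label{sec:two}

We now turn to the full $\log^3n$ overhead for non-trivial minimization. Here we charge only for \emph{large} calls, meaning calls of size more than $n/2$.

\begin{definition}[Two-round reduction]
A \emph{two-round reduction} is a randomized algorithm that submits a list of calls, sees the returned sets but no function values, and submits a second list of calls. It \emph{succeeds} if some set returned in either round is a non-trivial minimizer of $f$.
\end{definition}

Choosing the best returned set is free in this definition. The reduction of \cite{MN21} has this form. It makes $O(\log^3n)$ large calls, or $O(\log n\log(n/k))$ when it is given a $1.5$-approximation $k$ of the size of the minimizer.

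\begin{theorem}\label{thm:two}
Consider a two-round reduction that makes at most $2^{n^{1/7}}$ calls.
\begin{enumerate}
\item If it succeeds with probability at least $1-1/n$ on every hypergraph cut function, then it makes $\Omega(\log^3n)$ large calls.
\item Let $n^{1/6}\le k\le n^{1/3}$. If it has this guarantee only when some non-trivial minimizer has size in $[2k/3,k]$, then it still makes $\Omega(\log^2n)$ large calls.
\end{enumerate}
\end{theorem}

\begin{remark}
A restriction on the rounds is necessary, since $\lceil\log n\rceil$ adaptive large calls suffice. Start with $R=V$. Halve $R$ into $S$ and $T$, and let $B$ be the answer to $(S,T)$. By exchanging $S$ and $T$ and complementing $B$, assume that $|B|\le n/2$. Make the calls $(\{s\},V\setminus B)$ for $s\in S$, none of which is large, and repeat with $R=T$ until $|R|=1$. To see that this works, take the first step at which a fixed optimal set $X$ does not split $T$. After complementing $X$, it misses $T$ and meets $S$. Then $f(X\cup B)\ge f(B)$, so $f(X\cap B)\le f(X)$, and one of the calls in this step returns an optimal set.
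\end{remark}

Assume that $n$ is sufficiently large. For $X\subseteq V$ with $2\le|X|<n/4$, let $f_X$ be the cut function of the following hypergraph:
\begin{itemize}
\item the hyperedges $X$ and $V\setminus X$ have weight $n^4$;
\item each hyperedge $X\cup\{u\}$ with $u\notin X$ has weight $n^2$;
\item each pair of vertices is an edge of weight $1$.
\end{itemize}
The last two kinds have total weight less than $n^4$, so $X$ and $V\setminus X$ are the only non-trivial minimizers. The second kind makes every unconstrained vertex follow $X$, so the returned set does not show where $X$ is. For non-empty $S$ and $T$, define the \emph{default answer} to $(S,T)$ to be $S$ if $|S|\le|T|$, and $V\setminus T$ otherwise.

\begin{claim}\label{clm:answers}
Consider a call $(S,T)$ on $f_X$ with $S,T\ne\emptyset$.
\begin{enumerate}
\item Suppose that neither $S$ nor $T$ is contained in $X$. The answer is $V\setminus T$ if $X$ meets only $S$, is $S$ if $X$ meets only $T$, and is the default otherwise. If the call is large, the answer is not optimal.
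\item Suppose that the call is not large, and that $X$ meets each of $S,T$ that has at least $n/4$ elements. Then the answer is the default and is not optimal.
\end{enumerate}
\end{claim}

\begin{proof}
In the first case, every feasible $B$ splits $V\setminus X$. If $X$ meets both $S$ and $T$, then $B$ also splits $X$ and every $X\cup\{u\}$. Only the term $|B|(n-|B|)$ varies, and its minimal minimizer is the default. Otherwise a minimizer does not split $X$. If $x$ vertices lie on the side opposite to $X$, the value is $n^4+n^2x+x(n-x)$, which increases with $x$. This gives the stated answers. In a large call, $S$ and $T$ have fewer than $n/2$ elements and are not contained in $X$, so neither of them equals $X$ or $V\setminus X$.

In the second case, the larger of $S,T$ has at least $n/4$ elements, so it meets both $X$ and $V\setminus X$. If the other one is not contained in $X$, the first case gives the default. If it is contained in $X$, then every feasible set splits $X$ and every $X\cup\{u\}$. The default leaves $V\setminus X$ unsplit and is the minimal minimizer of $|B|(n-|B|)$, so it is again the answer. Finally, the smaller of $S,T$ omits an element of $X$ and has at most $n/2$ elements, so it is neither $X$ nor $V\setminus X$.
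\end{proof}

Thus the reduction has to locate an element of $X$ from tests of the form ``does $X$ meet $Q$?''. Put $L=\lfloor(\ln n)/8\rfloor$ and consider the densities $p_j=p_J(1-1/L)^{J-j}$ for $j=1,\dots,J$.
\begin{itemize}
\item For part~1, take $p_J=n^{-2/3}$ and the largest $J$ with $p_1\ge n^{-5/6}$. Then $J=\Theta(\log^2n)$.
\item For part~2, take $p_J=0.9k/n$ and the largest $J$ with $p_1\ge0.7k/n$. Then $J=\Theta(\log n)$.
\end{itemize}
Let $X_j$ contain each element of $V$ independently with probability $p_j$.

\begin{lemma}\label{lem:tests}
Let $Q_1,\dots,Q_m\subseteq V$, and let $\tau(X)\in\{0,1\}^m$ record which of these sets meet $X$. For each $\tau\in\{0,1\}^m$, let $\Lambda(\tau)$ be a list of at most $2\log^3n$ elements. If $\Pr[X_j\cap\Lambda(\tau(X_j))=\emptyset]\le n^{-1/2}$ for every $j$, then $m\ge(J\log n)/20$.
\end{lemma}

We postpone the proof of the lemma and finish the theorem first.

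\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose that there are at most $q\le\log^3n$ large calls. By truncating its lists, we may assume that the reduction obeys both bounds on the number of calls whatever answers it receives. Calls with $S$ or $T$ empty return $\emptyset$ or $V$ regardless of $X$, so we ignore them.

By a Chernoff bound, with probability at least $1-1/n$ we have $2\le|X_j|<n/4$, and in part~2 also $|X_j|\in[2k/3,k]$. Count any other size as a failure. Fix the coins of the reduction so that its failure probabilities on $f_{X_1},\dots,f_{X_J}$ sum to at most $2J/n$.

Let $Q_1,\dots,Q_m$ be the sets $S$ and $T$ of the large calls in the first round, so $m\le2q$. For each $\tau\in\{0,1\}^m$, answer these calls according to $\tau$ by the rule in Claim~\ref{clm:answers}(1), and give the default answer to the other calls. This determines a second round. Let $\Lambda(\tau)$ contain one element of $S$ and one of $T$ for each large call $(S,T)$ in either round.

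Over all $\tau$, at most $4^q\cdot2\cdot2^{n^{1/7}}$ sets of size at least $n/4$ occur as $S$ or $T$ in a call. The set $X_j$ misses a given one with probability at most $e^{-n^{1/6}/6}$. So it meets all of them with probability at least $1-1/n$.

If $X_j$ meets all of them and misses $\Lambda(\tau(X_j))$, then by Claim~\ref{clm:answers} the simulated answers are the true ones and the reduction fails. Hence
\[
\Pr[X_j\cap\Lambda(\tau(X_j))=\emptyset]\le(2J+1)/n\le n^{-1/2}.
\]
Lemma~\ref{lem:tests} gives $2q\ge(J\log n)/20$.
\end{proof}

Lemma~\ref{lem:tests} is a statement about group testing. For constant error, Bshouty \cite{Bsh26} shows that finding one element of $X$ takes $\Omega(\log^2n)$ non-adaptive tests. We need small error and lists, so we give a proof. Its first half follows the extraction argument of Kapralov et al.\ \cite{KNP17} for samplers. Their decoder subtracts recovered elements from a sketch, which our tests do not permit. The second half gets around this with a tangent sequence, a standard device from decoupling \cite{dlPG99}.

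\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Couple the sets so that $X_{j-1}$ keeps each element of $X_j$ independently with probability $1-1/L$. Put $Y_J=X_J$. For $j=J,\dots,1$, let $z_j$ be the first element of $\Lambda(\tau(Y_j))$ that lies in $Y_j$, and for $j>1$ put $Y_{j-1}=(Y_j\setminus\{z_j\})\cap X_{j-1}$. If there is no such element, step $j$ \emph{fails} and we put $Y_{j-1}=Y_j\cap X_{j-1}$.

The coins of $z_i$ after step $i$ do not affect the sets $Y$. Given $Y_J,\dots,Y_j$, the probability that every element extracted before step $j$ is absent from $X_j$ is therefore at least
\[
\prod_{t\ge1}(1-e^{-t/L})=\exp\Big(-\sum_{s\ge1}\frac1{s(e^{s/L}-1)}\Big)\ge e^{-2L}\ge n^{-1/4}.
\]
In that event $X_j=Y_j$. The hypothesis now shows that step $j$ fails with probability at most $n^{-1/4}$. So with probability at least $1/2$ no step fails. We condition on this from now on.

Let $z=(z_1,\dots,z_J)$, $D_j=X_j\setminus\{z_1,\dots,z_J\}$ and $D=(D_1,\dots,D_J)$. The elements $z_j$ are distinct, and
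\begin{equation}\label{eq:Y}
Y_j=D_j\cup\{z_1,\dots,z_j\}.
\end{equation}
Let $\mu$ be the unconditioned law of $(X_1,\dots,X_J)$. Each value $(\delta,\zeta)$ of $(D,z)$ has conditional probability at most $2\mu(\delta)(p_J/(1-p_J))^J$, since the elements of $\zeta$ must lie in $X_J$ and all other elements must behave as in $\delta$. Writing $\mathrm H$ for entropy and using $\mathbb E\log(1/\mu(D))\ge\mathrm H(D)$, we get
\[
\mathrm H(z\mid D)\ge J\big(\tfrac23\log n-1\big)-1 .
\]

Given $(D,z)$, draw $z'_1,\dots,z'_J$ independently, taking $z'_j$ from the law of $z_j$ given $(D,z_1,\dots,z_{j-1})$. The chain rule gives $\mathrm H(z'\mid D,z)=\mathrm H(z\mid D)$. Also $\mathrm H(z'\mid D)\le J\log n$. Therefore
\begin{equation}\label{eq:lower}
\mathrm H(z\mid D,z')=2\,\mathrm H(z\mid D)-\mathrm H(z'\mid D)\ge J\big(\tfrac13\log n-2\big)-2 .
\end{equation}

We next give a short description of $z$ from $(D,z')$. Fix one of the test sets $Q$. Call an index $j$ a \emph{hit} if $z_j\in Q$, and a \emph{mark} if $z'_j\in Q$. Let $t$ be the smallest hit, or $\infty$ if there is none. Let $a$ be the number of marks smaller than $t$. Let $t'$ be the $(a+1)$-st mark, or $J$ if there is none. Let $b$ be the number of hits that are at most $t'$.

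Given $D$ and all pairs $(z_i,z'_i)$ with $i<j$, the elements $z_j$ and $z'_j$ have the same law. We may therefore exchange them in each term of the following sums:
\begin{align*}
\mathbb E a&\le\sum_j\Pr[t\ge j,\ z'_j\in Q]=\sum_j\Pr[t\ge j,\ z_j\in Q]\le1,\\
\mathbb E b&\le1+\sum_j\Pr[t<j,\ \text{no mark in }[t,j),\ z_j\in Q]\\
&=1+\sum_j\Pr[t<j,\ \text{no mark in }[t,j),\ z'_j\in Q]\le2 .
\end{align*}
In both bounds the last sum is over disjoint events. Writing $a$ and $b$ in unary thus takes at most $5$ bits in expectation.

The description consists of the pair $(a,b)$ for each test set, and the position of each $z_j$ in its list. We decode $z_J,\dots,z_1$ in this order. The sequence $z'$ and the number $a$ determine $t'$. Once $z_{j+1},\dots,z_J$ are known, we can tell whether $Q$ meets $\{z_1,\dots,z_j\}$: it does exactly when $b$ exceeds the number of hits $i$ with $j<i\le t'$. By \eqref{eq:Y} this determines $\tau(Y_j)$, and then the position in the list determines $z_j$. Thus
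\[
\mathrm H(z\mid D,z')\le5m+J\log(2\log^3n).
\]
Comparing with \eqref{eq:lower} gives $5m\ge(J\log n)/4$ for large $n$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:iso} and~\ref{thm:steiner}(1) allow exact values, whereas our two bounds for non-trivial minimization do not. We do not determine the overhead of that problem when both values and unlimited adaptivity are allowed.
\end{remark}

\begin{thebibliography}{CGJS22}

\bibitem[AEG+22]{AEG22}
Simon Apers, Yuval Efron, Pawe{\l} Gawrychowski, Troy Lee, Sagnik Mukhopadhyay, and Danupon Nanongkai.
\newblock Cut query algorithms with star contraction.
\newblock In {\em FOCS}, 2022.

\bibitem[AKT21]{AKT21}
Amir Abboud, Robert Krauthgamer, and Ohad Trabelsi.
\newblock Subcubic algorithms for Gomory--Hu tree in unweighted graphs.
\newblock In {\em STOC}, 2021.

\bibitem[Bsh26]{Bsh26}
Nader~H. Bshouty.
\newblock A tight scale-locality bound for partial detection in non-adaptive group testing.
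\newblock arXiv:2608.11858, 2026.

\bibitem[CGJS22]{CGJS22}
Deeparnab Chakrabarty, Andrei Graur, Haotian Jiang, and Aaron Sidford.
\newblock Improved lower bounds for submodular function minimization.
\newblock In {\em FOCS}, 2022.

\bibitem[CQ21]{CQ21}
Chandra Chekuri and Kent Quanrud.
\newblock Isolating cuts, (bi-)submodularity, and faster algorithms for global connectivity problems.
\newblock arXiv:2103.12908, 2021.

\bibitem[dlPG99]{dlPG99}
V\'ictor~H. de~la Pe\~na and Evarist Gin\'e.
\newblock {\em Decoupling: From Dependence to Independence}.
\newblock Springer, 1999.

\bibitem[FW26]{FW26}
James Fox and David~P. Woodruff.
\newblock Symmetric submodular minimization from comparisons.
\newblock arXiv:2610.10518, 2026.

\bibitem[KNP+17]{KNP17}
Michael Kapralov, Jelani Nelson, Jakub Pachocki, Zhengyu Wang, David~P. Woodruff, and Mobin Yahyazadeh.
\newblock Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams.
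\newblock In {\em FOCS}, 2017.

\bibitem[LLSZ21]{LLSZ21}
Troy Lee, Tongyang Li, Miklos Santha, and Shengyu Zhang.
\newblock On the cut dimension of a graph.
\newblock In {\em CCC}, 2021.

\bibitem[LP20]{LP20}
Jason Li and Debmalya Panigrahi.
\newblock Deterministic min-cut in poly-logarithmic max-flows.
\newblock In {\em FOCS}, 2020.

\bibitem[MN21]{MN21}
Sagnik Mukhopadhyay and Danupon Nanongkai.
\newblock A note on isolating cut lemma for submodular function minimization.
\newblock arXiv:2103.15724, 2021.

\end{thebibliography}
\end{document}
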